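\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[subsection]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{\bf Computational Limits of High-dimensional Measurement Error Models for Lipschitz Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Features derived from biomedical data are numerous and noisy, and their noise levels are seldom known. Existing sparse regression methods either learn these levels from a validation sample or accept an error that does not shrink with the sample size. We show that this choice is forced by computation, even in models that are identified. Consider a convex Lipschitz loss, $n$ subjects, $p$ Gaussian covariates of which $k$ are active, unknown noise variances at most $\sigma_u^2$, and $m$ validation subjects. On a class of identified models, an estimator that needs no validation data recovers all signs and attains the noise-free error $\sqrt{k\log p/n}$ for the normalized coefficients, in time $2^{O(k)}\poly(n,p)$. Under the exponential time hypothesis, the best error attainable in time $2^{ck}$ has the exact order $\sigma_u^2/\sqrt{1+m}$ whenever this dominates the noise-free error. The lower bound holds for nearly orthogonal designs and for all sample sizes subexponential in $k$. Feature selection is NP-hard already for a single stationary image model. Finally, under the learning with errors assumption, the gap occurs in a well-conditioned model whose parameters are independent and uniformly distributed. There $k^{1+\epsilon}$ subjects determine the support exactly, yet with any polynomial number of subjects every polynomial-time method makes order $k$ selection errors.
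\end{abstract}

\noindent{\it Keywords:} Computational lower bounds; feature selection; Lipschitz loss; measurement error models; validation samples.

\section{Introduction}
\label{sec:intro}

Studies in neuroimaging and genetics routinely relate an outcome to far more features than there are subjects. If only $k$ of the $p$ features matter and the design is well conditioned, convex methods such as the Lasso estimate the coefficients from $n$ subjects with error of order $\sqrt{k\log p/n}$. A search over all subsets of features does essentially no better, so computational efficiency comes at no statistical cost.

The features in such studies are usually measured with error. When the noise covariance is known, corrected methods for linear regression retain the same rate in polynomial time \citep{loh2012,rosenbaum2013,belloni2017,datta2017}. In practice this covariance is estimated from a validation sample, which is expensive and often small, and its estimation error passes to the coefficients.

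A second line of work does without the noise covariance. It includes the matrix uncertainty selector \citep{rosenbaum2010}, its version for generalized linear models \citep{sorensen2018}, and matching pursuit for independent covariates \citep{chen2013}. \citet{ma2022} developed the matrix uncertainty approach for Lipschitz losses, which cover logistic regression, support vector machines and quantile regression. They obtained error bounds and sign consistency with no validation data. Their bounds contain a term proportional to the noise level $\sigma_u$, and their theory assumes $\sigma_u^2=O(1/n)$, whereas their experiments use $\sigma_u=0.3$ and $0.5$. This leaves a basic question. Can a scalable method that is not told the noise variances remain consistent at a fixed noise level?

The classical obstacle is that a normal errors-in-variables model need not be identified \citep{reiersol1950}. Sparsity can remove this obstacle. A covariate with a zero coefficient is an instrument for the active covariates with which it is correlated, and sparsity is known to substitute for knowledge of which instruments are valid \citep{kang2016,gautier2018}. One might therefore hope for an efficient method that succeeds whenever sparsity identifies the model.

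In this article we prove, under standard complexity assumptions, that no such method exists, and we determine how well efficient methods can do. We work with a class of identified models in which the sparsest point of a feasible set is sign consistent and has the noise-free error. With $m$ validation subjects, a simple polynomial-time correction has error
\begin{equation}
\sqrt{\frac{k\log p}{n}}+\frac{\sigma_u^2}{\sqrt{1+m}}.
\label{eq:rate}
\end{equation}
Our main theorem shows that the second term, although statistically unnecessary, cannot be improved by any algorithm that runs in time $2^{ck}$. Time $2^{Ck}\poly(n,p)$ removes it completely. To reach the noise-free error, an efficient method thus needs $1+m$ to be of order at least $\sigma_u^4n/(k\log p)$, while an unrestricted method needs no validation subjects. We also show that the difficulty is not confined to carefully tuned parameters, since it occurs with probability tending to one in a model drawn at random.

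To our knowledge, these are the first computational lower bounds for estimation caused by unknown measurement error. Sparse approximation is NP-hard for general matrices \citep{natarajan1995}, as is deciding whether a matrix with uncertain entries can be singular \citep{poljak1993}. The closest statistical results concern error-free sparse regression with ill-conditioned designs, or with too few observations for identification \citep{zhang2014,buhai2024,gupte2024}. The gaps known for sparse principal components and robust sparse regression close once $n$ is about $k^2$ \citep{berthet2013,brennan2020}. Our designs are Gaussian and well conditioned, our problems become easy when the noise variances are revealed, and no polynomial sample size closes the gap.

Our contributions are: (i) matching upper and lower bounds on the error of efficient estimators, for every Lipschitz loss and across noise levels and validation sample sizes; (ii) an algorithm which shows that the exponential order of the time bound is sharp; (iii) NP-hardness of feature selection for one fixed stationary image model, in contrast to a polynomial algorithm for banded designs; and (iv) average-case hardness based on lattice problems. The upper bounds use familiar tools, and the main new results are the lower bounds in Theorems \ref{thm:eth}, \ref{thm:image} and \ref{thm:lwe}.

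Section \ref{sec:method} introduces the models and states the results. Section \ref{sec:compute} gives the algorithms, and Section \ref{sec:discuss} discusses consequences and limitations. The remaining proofs are in the Appendix.

\section{Estimation with Lipschitz Losses}
\label{sec:method}

We observe $n$ independent copies $(w_i,y_i)$ of $(w,y)$. Here $w=x+u$, the true covariates are $x\sim N(0,\Sigma_x)$ in $\mathbb R^p$ with $p\ge2$, and the noise $u$ is independent of $(x,y)$. We write $\Sigma_u$ and $\Sigma_w=\Sigma_x+\Sigma_u$ for the covariances of $u$ and $w$. We also observe an independent validation sample of $m\ge0$ copies of $(x,w)$.

\begin{definition}
A loss $f(t;y)$ is $L$-Lipschitz if it is convex in $t$ and $|f(t_1;y)-f(t_2;y)|\le L|t_1-t_2|$ for all $t_1,t_2,y$. We write $\partial f(0;y)$ for a fixed subgradient at $t=0$.
\end{definition}

Smoothness is not required, so the hinge and check losses are included. The true coefficient $\beta^*$ is the minimizer, assumed unique, of $\mathcal R(\beta)=E\{f(\langle x,\beta\rangle;y)-f(0;y)\}$. We estimate its support $s$, its signs and its direction $\bar\beta^*=\beta^*/\|\beta^*\|_2$. Remark \ref{rem:length} deals with its length. Fix a constant $M\ge2$ and assume the following.

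\medskip
\noindent{\it (A1)} The coordinates of $u$ are independent, and $Ee^{tu_j}\le e^{\sigma_u^2t^2/2}$ for all $t$ and $j$, where $0<\sigma_u\le1$. Their laws and variances are otherwise unknown.

\noindent{\it (A2)} The eigenvalues of $\Sigma_x$ lie in $[1/M,M]$, and each row has at most $M$ nonzero entries.

\noindent{\it (A3)} We have $|s|\le k$ and $\mathcal R(\beta^*)\le-\|\beta^*\|_2/M<0$, and $y$ is independent of $x$ given $\langle x,\beta^*\rangle$.
\medskip

The noise level need not vanish. The restrictions in (A2) and (A3) serve the upper bounds, and they only make our lower bounds stronger. Unless stated otherwise, $C$ denotes a constant depending on $L$ and $M$. We write $\|b\|_0$ for the number of nonzero entries of $b$.

\subsection{Case without Computational Constraints}
\label{subsec:free}

Let $\theta=-E\{\partial f(0;y)w\}$, the negative gradient of the risk at the origin, and let $R=L\sqrt M$. The first lemma is a version of an observation of \citet{li1989}.

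\begin{lemma}
\label{lem:moment}
Under (A1)--(A3), $\theta=\Sigma_x\alpha^*$, where $\alpha^*$ is a positive multiple of $\beta^*$ and $M^{-2}\le\|\alpha^*\|_2\le R$.
\end{lemma}

It follows that $(\Sigma_w\alpha^*-\theta)_j=(\Sigma_u)_{jj}\alpha_j^*$. The noise therefore disturbs only the equations of the active covariates. We measure how far a vector $b$ is from satisfying these equations by
\[
\Delta(b)=\max_j\ \min_{0\le v\le\sigma_u^2}\big|(\Sigma_wb-\theta)_j-vb_j\big|,
\]
a coordinatewise criterion in the spirit of \citet{oettli1964}. Clearly $\Delta(\alpha^*)=0$. Put $\alpha_{\min}=\min_{j\in s}|\alpha_j^*|$. Our last two assumptions are an identification condition and the usual condition on signal strength.

\medskip
\noindent{\it (A4)} Every $b$ with $\|b\|_0\le|s|$ satisfies $M\Delta(b)\ge\min\{\|b-\alpha^*\|_\infty,\alpha_{\min}\}$.

\noindent{\it (A5)} $\min_{j\in s}|\bar\beta_j^*|\ge C_1\sqrt{\log p/n}$, where $C_1=C_1(L,M)\ge1$ is a sufficiently large constant.
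\medskip

We denote by $\mathcal P$ the class of models satisfying (A1)--(A5). Assumption (A4) says, with a margin, that no other vector as sparse as $\alpha^*$ explains the observable moments. The threshold in (A5) does not involve the noise level.

\begin{remark}
Here is a simple case of (A4). Suppose that the absolute row sums of $\Sigma_x^{-1}$ are at most $M/2$ and that $4M\sigma_u^2\|\alpha^*\|_\infty\le\alpha_{\min}$. Suppose also that for each $j\in s$ some $j'\notin s$ has $|(\Sigma_x)_{jj'}|\ge1/M$ and is uncorrelated with the other active covariates. If $M\Delta(b)\le\alpha_{\min}$, the inequality $\|b-\alpha^*\|_\infty\le(M/2)\{\Delta(b)+\sigma_u^2\|b\|_\infty\}$ gives $\|b-\alpha^*\|_\infty<\alpha_{\min}$. Hence $b$ has support $s$, and equation $j'$ gives $|b_j-\alpha_j^*|\le M\Delta(b)$.
\end{remark}

Let $\hat\Sigma=n^{-1}\sum_iw_iw_i^T$, $\hat\theta=-n^{-1}\sum_i\partial f(0;y_i)w_i$ and $\lambda=C_0\sqrt{\log p/n}$. As in \citet{bickel2008}, we obtain $\tilde\Sigma$ and $\tilde\theta$ by setting to zero all entries of absolute value at most $\lambda$. Define $\tilde\Delta$ like $\Delta$, with $(\tilde\Sigma,\tilde\theta)$ in place of $(\Sigma_w,\theta)$. With $\lambda_0=2(1+MR)\lambda$, the feasible set and the estimator are
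\begin{equation}
\mathbb C=\{b:\|b\|_\infty\le R,\ \tilde\Delta(b)\le2\lambda_0\},\qquad
\hat\alpha\in\argmin_{b\in\mathbb C}\|b\|_0,\qquad \hat\beta=\hat\alpha/\|\hat\alpha\|_2.
\label{eq:est}
\end{equation}
Let $\mathcal E$ be the event that all entries of $\hat\Sigma-\Sigma_w$ and $\hat\theta-\theta$ are at most $\lambda$ in absolute value.

\begin{lemma}
\label{lem:event}
Assume (A1)--(A3) and $\log p\le n$, and let $C_0=C_0(L,M)$ be large. Then $P(\mathcal E)\ge1-p^{-2}$. On $\mathcal E$, the entries of $(\tilde\Sigma,\tilde\theta)$ are within $2\lambda$ of those of $(\Sigma_w,\theta)$ and vanish wherever the latter do. Moreover $|\tilde\Delta(b)-\Delta(b)|\le\lambda_0$ whenever $\|b\|_\infty\le R$, and so $\alpha^*\in\mathbb C$.
\end{lemma}

\begin{theorem}
\label{thm:free}
For every model in $\mathcal P$, with probability at least $1-p^{-2}$,
\[
\sign\hat\beta=\sign\beta^*\qquad\text{and}\qquad\|\hat\beta-\bar\beta^*\|_2\le C\sqrt{k\log p/n}.
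\]
The same holds if $\hat\alpha$ is replaced by any point of $\mathbb C$ with at most $|s|$ nonzero entries.
\end{theorem}

This estimator ignores the validation sample and uses nothing about the noise except the upper bound $\sigma_u$. In Section \ref{sec:compute} we compute it in time $2^{Ck}\poly(n,p)$.

\begin{remark}
\label{rem:length}
For the logistic loss with $\|\beta^*\|_2$ bounded, our upper bounds extend to $\beta^*$ itself. Let $\varsigma^2=\beta^{*T}\Sigma_x\beta^*$ and $Z\sim N(0,1)$. The score equation gives $\langle\alpha^*,\theta\rangle^{1/2}=E\{Z/(1+e^{-\varsigma Z})\}$, whose right side has a positive derivative in $\varsigma$. Thus $\beta^*=\varsigma\alpha^*/\langle\alpha^*,\theta\rangle^{1/2}$ is a Lipschitz function of $(\alpha^*,\theta)$ on the relevant range. Our lower bounds extend to $\beta^*$ for every loss, because $\|\beta^*\|_2$ is bounded away from zero in all the models that we construct.
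\end{remark}

\subsection{Case with Computational Constraints}
\label{subsec:constrained}

We first record what polynomial time achieves. Let $U_t$ be the diagonal matrix of the squared coordinates of $w-x$ for validation subject $t$. Let $\Pi$ be the projection onto the Euclidean ball of radius $2R$. Start from $\alpha^{(0)}=\Pi(\tilde\Sigma^{-1}\tilde\theta)$, and for $t=1,\dots,m$ set
\[
\alpha^{(t)}=\Pi\Big[\alpha^{(t-1)}-\frac{2M}{t+4M^2}\big\{(\tilde\Sigma-U_t)\alpha^{(t-1)}-\tilde\theta\big\}\Big].
\]
The estimator is $\hat\beta^{\,v}=\alpha^{(m)}/\|\alpha^{(m)}\|_2$, or any unit vector if this is undefined. It is a stochastic gradient form of the usual covariance correction \citep{loh2012}.

\begin{theorem}
\label{thm:plugin}
Under (A1)--(A3), for every $z\ge1$, with probability at least $1-p^{-2}-z^{-2}$,
\[
\|\hat\beta^{\,v}-\bar\beta^*\|_2\le C\bigg(\sqrt{\frac{k\log p}{n}}+\frac{z\,\sigma_u^2}{\sqrt{1+m}}\bigg).
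\]
If $\Sigma_u$ is known, the direction of $(\tilde\Sigma-\Sigma_u)^{-1}\tilde\theta$ satisfies this bound without the second term.
\end{theorem}

Theorem \ref{thm:plugin} makes no use of the identification condition (A4). We shall show that no efficient estimator can exploit that condition throughout $\mathcal P$. An estimator now means a randomized algorithm that reads the data rounded to polynomially many bits. Rounded Gaussian vectors can be sampled within total variation $2^{-B}$ in time polynomial in $B$ and the input size. As is customary, we suppress these sampling errors.

\begin{definition}
Let $t\sim N(0,1)$ and $y\sim Q(\cdot\mid t)$. The response law $Q$ is admissible if $(t,y)$ can be sampled efficiently in the same sense, and $c\mapsto E\{f(ct;y)-f(0;y)\}$ has a unique minimizer $c_Q$, which is positive. We say that $y$ is generated from $b\ne0$ if, given $x$, it has law $Q(\cdot\mid t)$ with $t=\langle x,b\rangle/(b^T\Sigma_xb)^{1/2}$.
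\end{definition}

Examples are the logistic model with the logistic loss, and $y=t+\varepsilon$ with normal or Student errors and the check loss. From now on $f$ and an admissible $Q$ are fixed and known to the estimator.

The key step places a system of linear equations in binary unknowns inside a measurement error model. Let $A$ be an integer matrix with $K$ columns whose absolute row and column sums are at most $h-2$. Put $\rho=1/(20h)$ and let $0<\delta\le\sigma_u^2/40$. Each column $i$ receives four covariates $i_0,i_+,i_-,i_*$, and each row $l$ receives one covariate $z_l$. Any further covariates are padding. Let $G$ be the symmetric matrix with entries
\[
G_{i_0i_\pm}=\mp1,\qquad G_{i_*i_\pm}=1,\qquad G_{z_li_0}=A_{li},
\]
and zeros elsewhere. For $\omega\in\{-1,1\}^K$, define a vector $b^\omega$ and a diagonal matrix $D_\omega$ by
\[
b^\omega_{i_0}=1+\delta\omega_i,\qquad b^\omega_{i_\pm}=\rho\delta(1\pm\omega_i),\qquad
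(D_\omega)_{i_0i_0}=\frac{(1-2\rho^2)\delta\omega_i}{1+\delta\omega_i},
\]
again with zeros elsewhere. The model $P_\omega$ is
\begin{equation}
x\sim N(0,\,I+\rho G-D_\omega),\qquad u\sim N(0,\,\tfrac12\sigma_u^2I+D_\omega),\qquad y\text{ generated from }b^\omega.
\label{eq:model}
\end{equation}
The bit $\omega_i$ decides which of $i_+$ and $i_-$ is active. A change in the noise variance of $i_0$ hides this choice within the group of four. The null covariates $z_l$ reveal $A\omega$.

\begin{lemma}
\label{lem:embed}
The model $P_\omega$ has the following properties.

(a) $\bar\beta^*=b^\omega/\|b^\omega\|_2$, and the absolute row sums of $\Sigma_x-I$ are at most $1/10$.

(b) $\Sigma_w$ does not depend on $\omega$. Given $A$, $A\omega$ and $\sum_i\omega_i$, one can compute $\|b^\omega\|_2$ and sample $(w,y)$ efficiently.

(c) Suppose that no other sign vector $\omega'$ has $A\omega'=A\omega$. Then (A1)--(A4) hold with $k=2K$ for all $M\ge M_0(f,Q,h)$. If also $\rho\delta\ge C_1\sqrt{K\log p/n}$, then $P_\omega\in\mathcal P$.
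\end{lemma}

In the next two theorems $M$ is at least a constant depending on $f$ and $Q$. We use the randomized form of the following hypothesis \citep{impagliazzo2001,calabro2008}.

\begin{definition}
(\textbf{Exponential time hypothesis, ETH}) For some $\epsilon>0$, no randomized algorithm decides satisfiability of 3-CNF formulas in $N$ variables in time $O(2^{\epsilon N})$ with error probability at most $1/3$.
\end{definition}

\begin{theorem}
\label{thm:eth}
Assume ETH. There are constants $c,C_2>0$ with the following property. Let $n,p,m,\sigma_u^2$ be functions of $k$, computable in time polynomial in $k$, such that
\[
p\ge3k,\qquad\log(n+p+m)=o(k),\qquad\frac{\sigma_u^2}{\sqrt{1+m}}\ge C_2\sqrt{\frac{k\log p}{n}}.
\]
Consider any estimator that runs in time $2^{ck}$ and returns a vector $\hat\beta$ and a set $\hat s$. For infinitely many $k$ there is a model in $\mathcal P$, of the form \eqref{eq:model}, under which with probability at least $1-2^{-ck}$ both
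\[
\|\hat\beta-\bar\beta^*\|_2>\frac{c\,\sigma_u^2}{\sqrt{1+m}}\qquad\text{and}\qquad|\hat s\,\triangle\,s|>ck.
\]
\end{theorem}

The time limit covers every estimator that is polynomial in $(n,p,m)$, whether or not its output is sparse. Theorems \ref{thm:plugin} and \ref{thm:eth} show that \eqref{eq:rate} is the minimax rate of efficient estimators over $\mathcal P$ whenever its second term dominates. For fixed $\sigma_u$ and $m$, no efficient estimator is uniformly consistent even with $n=k^{100}$. By Theorem \ref{thm:free}, an unrestricted estimator recovers all the signs in the same models once $n$ is a large multiple of $k\log p$.

\begin{remark}
The time bound has the right exponential order, because \eqref{eq:est} is computable in time $2^{Ck}\poly(n,p)$. For the same reason the gap disappears when $k=O(\log p)$. The hard designs are strongly diagonally dominant, so they satisfy the usual restricted eigenvalue and irrepresentable conditions. Their noise variances all lie within ten percent of the known value $\sigma_u^2/2$.
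\end{remark}

The design in Theorem \ref{thm:eth} depends on the matrix $A$. For exact feature selection, a single design and a weaker hypothesis suffice. By an image we mean a rectangular array of pixels with periodic boundary and a fixed number of covariates, or channels, at each pixel.

\begin{theorem}
\label{thm:image}
(\textbf{Hardness of Sign Consistency}) Fix $\sigma_u\in(0,1]$ and an integer $a\ge2$, and let $m=0$ and $n=p^a$. There is a fixed translation-invariant covariance $\Sigma_w$ for images, with correlations only within a pixel and between adjacent pixels, for which the following holds. Suppose that a polynomial-time estimator recovers $s$ with probability at least $1/2$, for all large images, all $k$ and all models in $\mathcal P$ with this $\Sigma_w$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\subsection{Extension to Random Models}
\label{subsec:random}

The models above are worst cases, and their smaller coefficients are tuned to the noise variances. We now draw the design, the noise variances, the support and the coefficients independently. All nonzero coefficients will agree within a factor of two.

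Fix $\sigma_u\in(0,1]$, a number $\gamma\in(0,1)$ and an integer $r\ge0$. The covariates form $K^r$ independent modules. Each module has $K$ pairs of covariates and $d=\lfloor\gamma K/\log K\rfloor$ further null covariates, which we call links. The following quantities are drawn independently.
\begin{itemize}
\item The true covariance $\big(\begin{smallmatrix}\psi_{i1}&\chi_i\\ \chi_i&\psi_{i2}\end{smallmatrix}\big)$ of pair $i$ is uniform among the matrices with eigenvalues in $[\sigma_u^2/10,3]$ and $\chi_i\ge1/2$. Different pairs are uncorrelated.
\item The true links have identity covariance. Their covariance with the paired covariates of the module is $\nu A$, where $\nu=\sigma_u^2/(30K)$ and the entries of the $d\times2K$ matrix $A$ are uniform on $[-1,1]$.
\item Every covariate has Gaussian noise whose variance is uniform on $[0,\sigma_u^2]$.
\item A fair coin $\omega_i\in\{1,2\}$ chooses the active member of pair $i$. Its entry in $b$ is uniform on $[1,2]$.
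\end{itemize}
The other entries of $b$ are zero, and $y$ is generated from $b$. Thus $k=K^{r+1}$. For large $K$ we have $\nu\|A\|_{op}\le\sigma_u^2/20$, so the eigenvalues of $\Sigma_x$ always lie in $[\sigma_u^2/20,4]$. We take $m=0$. Probabilities now refer to both the model and the data, and we do not require the model to belong to $\mathcal P$.

\begin{definition}
(\textbf{Learning with errors assumption, LWE}) Let the prime $q$ and the integer $N$ be polynomially bounded functions of $\ell$. Let $V\in\mathbb Z_q^{\ell\times N}$ and $a\in\mathbb Z_q^\ell$ be uniform, and let $e$ have independent $N(0,\ell^2)$ entries rounded to integers. Then circuits of polynomial size distinguish $(V,\ a^TV+e^T\bmod q)$ from a uniform pair only with advantage smaller than every inverse polynomial in $\ell$.
\end{definition}

This is the standard assumption of lattice cryptography. \citet{regev2009} based it on the worst-case quantum hardness of approximating short lattice vectors within polynomial factors.

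\begin{theorem}
\label{thm:lwe}
For every $\sigma_u\in(0,1]$ there are $\gamma,c>0$ such that the following hold for each $r\ge0$ as $K\to\infty$.

(a) If $n\ge kK^{5+4/\gamma}$, some estimator recovers $s$ exactly with probability tending to one.

(b) Assume LWE. If $n$ is bounded by any polynomial in $k$, every polynomial-time estimator $\hat s$ has $|\hat s\,\triangle\,s|>ck$ with probability tending to one.
\end{theorem}

For any $\epsilon>0$, the sample size in (a) is below $k^{1+\epsilon}$ when $r$ is large. Part (b) also rules out consistent estimation of $\bar\beta^*$ in polynomial time, since thresholding a consistent estimator would produce only $o(k)$ selection errors.

\section{Computations}
\label{sec:compute}

Both algorithms below are analyzed under (A1)--(A3) on the event $\mathcal E$. Neither needs to know $k$.

\subsection{Computational Algorithm for Sparse Covariances}

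A direct search over supports takes time $p^k$. We reduce this to $2^{Ck}\poly(n,p)$. Let $\mathcal N(j)$ consist of $j$ and all $i$ with $\tilde\Sigma_{ji}\ne0$, so that $|\mathcal N(j)|\le M$. Constraint $j$ of $\mathbb C$ involves only the coordinates in $\mathcal N(j)$, and it reads
\[
\min(0,\sigma_u^2b_j)-2\lambda_0\le(\tilde\Sigma b-\tilde\theta)_j\le\max(0,\sigma_u^2b_j)+2\lambda_0.
\]
For a given support and given signs, feasibility is therefore a linear program.

Call two indices adjacent if they lie in a common $\mathcal N(j)$. Each index is adjacent to at most $M^2$ others. Let $T_0$ be the union of the sets $\mathcal N(j)$ with $\tilde\theta_j\ne0$. Since $\|\theta\|_0\le Mk$, we have $|T_0|\le M^2k$. Every connected component of the support of $\hat\alpha$ meets $T_0$. Otherwise we could set that component to zero. Each constraint involving it would then have $(\tilde\Sigma b)_j=\tilde\theta_j=b_j=0$, and we would have a sparser feasible point.

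The support can now be found by branching. Start with a queue containing $T_0$. For each index in the queue, branch on whether to include it. If it is included, append its adjacent indices that have not yet been seen. A run with at most $k'$ inclusions makes at most $M^2(k+k')$ decisions. For $k'=0,1,2,\dots$, enumerate these runs and all sign patterns, and stop at the first feasible linear program. This occurs at some $k'\le k$ and returns a solution of \eqref{eq:est} after at most $2^{Ck}$ linear programs.

\subsection{Computational Algorithm for Banded Covariances}

Suppose that $(\Sigma_x)_{ij}=0$ for $|i-j|>M$, as for a time series with dependence of finite range. The function $\tilde\Delta$ is $C$-Lipschitz in the supremum norm. Rounding $\alpha^*$ towards zero on a grid of mesh $\lambda_0/C$ therefore gives a point of $\mathbb C$ with at most $|s|$ nonzero entries. Each coordinate has $O(\sqrt n)$ grid values, and each constraint involves at most $2M+1$ consecutive coordinates. Dynamic programming finds the sparsest grid point of $\mathbb C$ in time $p\,n^{O(M)}$, and Theorem \ref{thm:free} applies to it. Dependence of finite range is thus tractable along a line, whereas Theorem \ref{thm:image} shows that it is hard in the plane.

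\section{Discussions}
\label{sec:discuss}

We have shown that ignorance of the noise variances turns a well-conditioned sparse regression problem from an easy one into a computationally hard one, even when it causes no loss in the statistical rate. Some term involving the noise level must appear in the error bound of any efficient method that is valid under conditions such as those of \citet{ma2022}, and assuming identifiability does not remove it. Validation data then have a computational role. They supply information that is already present in the main sample but cannot be extracted from it efficiently.

The lower bounds are conditional on complexity assumptions. Some assumption is unavoidable, since \eqref{eq:est} could be computed in polynomial time if $\mathrm P=\mathrm{NP}$. The results do not say that every design is hard, and we have not examined any particular data set. It would be useful to characterize the tractable covariance structures. In the random model, it also remains open what happens between $d\asymp K/\log K$ links and $d\asymp K$ links, where the coins begin to be determined by linear equations alone.

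\appendix
\section{Proofs}

\subsection{Proofs for Section \ref{subsec:free}}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Let $t=\langle x,\beta^*\rangle$. The vector $x-t\,\Sigma_x\beta^*/(\beta^{*T}\Sigma_x\beta^*)$ is centered and independent of $t$, and hence of $(t,y)$ by (A3). The noise is also centered and independent of $y$. Thus $\theta=a\Sigma_x\beta^*$ for a scalar $a$, and we put $\alpha^*=a\beta^*$. Convexity gives $\mathcal R(\beta^*)\ge-\langle\theta,\beta^*\rangle$, so $a\beta^{*T}\Sigma_x\beta^*\ge\|\beta^*\|_2/M$. Therefore $a>0$ and $\|\alpha^*\|_2\ge M^{-2}$. Finally,
\[
\alpha^{*T}\Sigma_x\alpha^*=-E\{\partial f(0;y)\langle x,\alpha^*\rangle\}\le L(\alpha^{*T}\Sigma_x\alpha^*)^{1/2},
\]
which gives $\|\alpha^*\|_2\le L\sqrt M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:event}]
Each coordinate of $w$ is sub-Gaussian with variance proxy $M+1$, and $|\partial f(0;y)|\le L$. Bernstein's inequality and a union bound give the probability of $\mathcal E$. This step uses only the bound on the variances. The claims about the thresholded entries follow from the definition of $\mathcal E$. Each row of $\tilde\Sigma-\Sigma_w$ then has at most $M$ nonzero entries, so $|\tilde\Delta(b)-\Delta(b)|\le2M\lambda\|b\|_\infty+2\lambda\le\lambda_0$.
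\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Assumption (A5) implies $\log p\le n$. On $\mathcal E$ we have $\alpha^*\in\mathbb C$, so $\|\hat\alpha\|_0\le|s|$. Any $b\in\mathbb C$ with $\|b\|_0\le|s|$ has $\Delta(b)\le3\lambda_0$. By (A5) and Lemma \ref{lem:moment}, $\alpha_{\min}>3M\lambda_0$ when $C_1$ is large. Then (A4) gives $\|b-\alpha^*\|_\infty\le3M\lambda_0<\alpha_{\min}$. So $b$ has the correct signs on $s$, and it has no other nonzero entries. The error bound follows from
\begin{equation}
\big\|\,b/\|b\|_2-\bar\beta^*\big\|_2\le2\|b-\alpha^*\|_2/\|\alpha^*\|_2\le2M^2\|b-\alpha^*\|_2.
\label{eq:direction}
\end{equation}
\end{proof}

\subsection{Proof of Theorem \ref{thm:plugin}}

We may assume that $\sqrt k\lambda$ is below a small constant, since otherwise the bound is trivial. Condition on a main sample for which $\mathcal E$ holds. Then $\|\tilde\Sigma-\Sigma_w\|_{op}\le2M\lambda$ and $\|\tilde\theta-\theta\|_2\le2\lambda\sqrt{Mk}$. The matrix $H=\tilde\Sigma-\Sigma_u$ has eigenvalues in $[1/(2M),2M]$, and $\alpha^\circ=H^{-1}\tilde\theta$ satisfies
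\[
\|\alpha^\circ-\alpha^*\|_2\le C\sqrt k\lambda\le R.
\]
With \eqref{eq:direction}, this proves the claim for known $\Sigma_u$.

Let $e_t=E\|\alpha^{(t)}-\alpha^\circ\|_2^2$ and $t_0=4M^2$. The projection does not increase distances to $\alpha^\circ$. Since $\tilde\Sigma^{-1}\tilde\theta-\alpha^\circ=-\tilde\Sigma^{-1}\Sigma_u\alpha^\circ$, we have $e_0\le C\sigma_u^4$. The expression in braces in the update equals
\[
H(\alpha^{(t-1)}-\alpha^\circ)-(U_t-\Sigma_u)\alpha^{(t-1)}.
\]
Given the past, its second term is centered and has mean squared norm at most $C\sigma_u^4$. The step size is at most $1/(2M)$, so
\[
e_t\le\Big(1-\frac1{t+t_0}\Big)^2e_{t-1}+\frac{C\sigma_u^4}{(t+t_0)^2}.
\]
Multiplying by $(t+t_0)^2$ and summing gives $e_m\le C\sigma_u^4/(1+m)$. Markov's inequality and \eqref{eq:direction} finish the proof.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:embed}}

(a) The absolute row sums of $\rho G$ are at most $1/20$. The entries of $D_\omega$ are at most $2\delta\le\sigma_u^2/20$ in absolute value. This gives the bound on $\Sigma_x-I$.

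Let $\varsigma^2=(b^\omega)^T\Sigma_xb^\omega$ and $t=\langle x,b^\omega\rangle/\varsigma$. For any $\beta$ we can write $\langle x,\beta\rangle=c't+\xi$, where $\xi$ is a centered Gaussian variable independent of $(t,y)$. By Jensen's inequality, removing $\xi$ does not increase the risk. The decrease is strict if $\xi$ is nondegenerate, because admissibility implies that $f(\cdot;y)$ is not affine with positive probability. Hence $\beta^*=c_Qb^\omega/\varsigma$ is the unique minimizer. This argument applies whenever $y$ is generated from a vector, including in Section \ref{subsec:random}.

(b) We have $\Sigma_w=(1+\sigma_u^2/2)I+\rho G$. Direct multiplication shows that $\vartheta=\Sigma_xb^\omega$ has entries
\begin{equation}
\vartheta_{i_0}=1,\qquad\vartheta_{i_\pm}=\rho(\delta\mp1),\qquad\vartheta_{i_*}=2\rho^2\delta,\qquad\vartheta_{z_l}=\rho(A\mathbf 1+\delta A\omega)_l,
\label{eq:vartheta}
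\end{equation}
and vanishes on the padding. Moreover
\[
\varsigma^2=\sum_i\{1+\delta\omega_i+2\rho^2\delta(\delta-\omega_i)\},\qquad
\|b^\omega\|_2^2=\sum_i\{(1+\delta\omega_i)^2+4\rho^2\delta^2\}\le4K.
\]
Both depend on $\omega$ only through $\sum_i\omega_i$. To sample $(w,y)$, draw $(t,y)$ and then draw $w$ from $N(t\vartheta/\varsigma,\ \Sigma_w-\vartheta\vartheta^T/\varsigma^2)$.

(c) Assumptions (A1) and (A2) hold for $M\ge h+1$. Assumption (A3) holds for large $M$, because $\|\beta^*\|_2\le2c_Q$ and $\mathcal R(\beta^*)$ is a negative constant determined by $f$ and $Q$. The smallest nonzero entry of $b^\omega$ is $2\rho\delta$. That of $\bar\beta^*$ is therefore at least $\rho\delta/\sqrt K$, which gives (A5).

Assumption (A4) is unchanged when $\alpha^*$ and $\theta$ are multiplied by a common positive number, so we verify it with $b^\omega$ and $\vartheta$ in their place. It suffices to prove that
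\begin{equation}
\|b\|_0\le2K\ \text{ and }\ \varepsilon:=\Delta(b)\le\rho^2\delta\quad\Longrightarrow\quad\|b-b^\omega\|_\infty\le\varepsilon/\rho,
\label{eq:claim}
\end{equation}
for then (A4) holds with any $M\ge2/\rho$. For such a $b$ there are $\tau_j\in[1/2,3/2]$ with
\begin{equation}
|\tau_jb_j+\rho(Gb)_j-\vartheta_j|\le\varepsilon\qquad\text{for all }j.
\label{eq:rows}
\end{equation}
Since $\|\vartheta\|_\infty\le1$, we get $\|b\|_\infty/2\le1+\varepsilon+\|b\|_\infty/20$, and so $\|b\|_\infty\le3$. Row $i_0$ now gives $|\tau_{i_0}b_{i_0}|\ge1-\varepsilon-3/20>0$. Thus $b_{i_0}\ne0$ for every $i$. Rows $i_\pm$ and $i_*$ read
\begin{align}
\big|\tau_{i_\pm}b_{i_\pm}+\rho\{b_{i_*}-\delta\mp(b_{i_0}-1)\}\big|&\le\varepsilon,\label{eq:switch}\\
\big|\tau_{i_*}b_{i_*}+\rho(b_{i_+}+b_{i_-}-2\rho\delta)\big|&\le\varepsilon.\label{eq:guard}
\end{align}
Suppose that $b_{i_+}=b_{i_-}=0$. Adding the two inequalities \eqref{eq:switch} gives $|b_{i_*}-\delta|\le\rho\delta$, while \eqref{eq:guard} gives $|b_{i_*}|\le6\rho^2\delta$. This is impossible, since $\rho+6\rho^2<1$.

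For every $i$, the support of $b$ therefore contains $i_0$ and at least one of $i_+,i_-$. As $\|b\|_0\le2K$, it contains exactly one of the two, whose sign we call $\omega_i'$, and it contains nothing else. Inequality \eqref{eq:switch} for the other sign gives $|b_{i_0}-1-\delta\omega_i'|\le\varepsilon/\rho$. Inequality \eqref{eq:guard} gives $|b_{i_+}+b_{i_-}-2\rho\delta|\le\varepsilon/\rho$. Hence $\|b-b^{\omega'}\|_\infty\le\varepsilon/\rho$.

Finally, row $z_l$ of \eqref{eq:rows} says that $|\sum_iA_{li}(b_{i_0}-1-\delta\omega_i)|\le\varepsilon/\rho$. It follows that
\[
\delta\,|(A\omega'-A\omega)_l|\le h\varepsilon/\rho\le h\rho\delta<\delta.
\]
The vector $A\omega'-A\omega$ has integer entries, so it is zero. By uniqueness $\omega'=\omega$, which proves \eqref{eq:claim}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:eth}}

\noindent{\it Step 1: a hard problem with a unique solution.} We use two published results. First, ETH implies the same statement, with a possibly smaller $\epsilon$, for 3-CNF formulas promised to have at most one solution \citep{calabro2008}. Second, for every $\epsilon>0$, a 3-CNF formula in $N$ variables can be written in time $2^{\epsilon N}\poly(N)$ as a disjunction of at most $2^{\epsilon N}$ such formulas in the same variables, each with at most $C_\epsilon N$ clauses \citep{impagliazzo2001}. If the original formula has exactly one solution, so does one of these formulas, and proposed solutions can be checked. Hence there is $\gamma_0>0$ such that no randomized algorithm solves every uniquely satisfiable 3-CNF formula with $J$ clauses in time $O(2^{\gamma_0J})$ with probability at least $1/2$.

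Take such a formula. Introduce a $0/1$ unknown for each occurrence of a variable, and equate consecutive occurrences of the same variable. For each clause, introduce two further $0/1$ unknowns $\xi_1,\xi_2$ and the equation
\begin{equation}
\text{number of true literals}=1+\xi_1+2\xi_2.
\label{eq:clause}
\end{equation}
Add unknowns fixed by one-term equations until there are $K=5J$ in all. The system has exactly one solution and at most $K$ equations. After recoding the unknowns as signs, it takes the form $A\omega=a_0$. Here $A$ and $a_0$ are known, and we may take $h=8$. The construction \eqref{eq:model} needs at most $5K$ covariates.

Let $k=2K$, take the corresponding $n,p,m,\sigma_u$, and set
\[
\delta=\eta\,\sigma_u^2/\sqrt{1+m},\qquad c=\eta^{3/2}/2,\qquad C_2=C_1/(\rho\eta),
\]
where $\eta\le1/40$ is chosen below. By Lemma \ref{lem:embed}, $P_\omega\in\mathcal P$ for the solution $\omega$.

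\medskip
\noindent{\it Step 2: decoding.} Suppose that the theorem fails for some estimator. Then for all large $k$, with probability greater than $2^{-ck}$ under $P_\omega$, either $\|\hat\beta-\bar\beta^*\|_2\le c\delta/\eta$ or $|\hat s\triangle s|\le ck$. Call this event $\mathcal S$. Form two guesses for $\omega$. The first has entry $+1$ when $\|b^\omega\|_2\hat\beta_{i_0}>1$, and the second has entry $+1$ when $i_+\in\hat s$. Their other entries are $-1$.

Each error in the first guess contributes at least $\delta^2$ to $\|b^\omega\|_2^2\|\hat\beta-\bar\beta^*\|_2^2$. Each error in the second contributes an element to $\hat s\triangle s$. On $\mathcal S$, one of the guesses therefore has at most $\max(4c^2/\eta^2,2c)K\le\eta K$ errors. Searching the Hamming balls of radius $\eta K$ around both guesses finds $\omega$. This takes time $2^{H(\eta)K}\poly(K)$, where $H$ is the binary entropy.

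\medskip
\noindent{\it Step 3: simulating the data.} We try all $K+1$ values of $\sum_i\omega_i$, discarding any for which the sampling covariance in Lemma \ref{lem:embed}(b) is not positive definite. For the correct value, that lemma produces the main sample and $\|b^\omega\|_2$. The validation sample cannot be produced in this way, because its law depends on $D_\omega$. We draw it with $D_\omega$ replaced by zero and pay for the change of measure. The idea of simulating noisy advice at a small exponential cost appears in \citet{ghoshal2025}.

Let $P$ and $P^0$ be the true and simulated laws of all the data. For Gaussian densities $g_0,g_1$ with mean zero and covariances $\Sigma_0,\Sigma_1$, put $F=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$. If $\|F\|_{op}\le1/2$, then
\[
\int g_1^2/g_0=\det(I-F^2)^{-1/2}\le\exp(\|F\|_F^2).
\]
The condition holds for both $u$ and $x$. For $u$ we have $\|F\|_F^2\le16K\delta^2/\sigma_u^4$, and for $x$ we have $\|F\|_F^2\le5K\delta^2$. Hence
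\[
E_{P^0}(dP/dP^0)^2\le\exp(21mK\delta^2/\sigma_u^4)\le e^{21\eta^2K}.
\]
By the Cauchy--Schwarz inequality,
\[
P^0(\mathcal S)\ge P(\mathcal S)^2e^{-21\eta^2K}\ge2^{-4cK}e^{-21\eta^2K}.
\]

\noindent{\it Step 4: running time.} Repeat the simulation, the estimator and the search $\lceil2^{4cK}e^{21\eta^2K}\rceil$ times. This finds $\omega$ with probability at least $1-1/e$. Since $n+p+m=2^{o(K)}$, the total time is at most
\[
2^{o(K)}\,2^{4cK}e^{21\eta^2K}\big(2^{2cK}+2^{H(\eta)K}\big).
\]
If $\eta$ is small enough in terms of $\gamma_0$, this is $O(2^{\gamma_0K/5})=O(2^{\gamma_0J})$. That contradicts Step 1.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:image}}

By \citet{valiant1986}, $\mathrm{NP}\subseteq\mathrm{BPP}$ if a randomized polynomial-time algorithm solves every uniquely satisfiable CNF formula with probability at least $1/2$. Take such a formula with $N$ variables and $J$ clauses. We may assume that both are large, by adding variables fixed by unit clauses. At pixel $(i,j)$ of the $N\times J$ image, place five Boolean unknowns $\xi_{ij},o_{ij},\pi^+_{ij},\pi^-_{ij},\iota_{ij}$, subject to
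\begin{gather*}
\xi_{ij}=\xi_{i,j-1},\qquad\iota_{ij}\Rightarrow o_{i-1,j},\\
o_{ij}=(o_{i-1,j}\wedge\neg\iota_{ij})\vee(\pi^+_{ij}\wedge\xi_{ij})\vee(\pi^-_{ij}\wedge\neg\xi_{ij}).
\end{gather*}
One-term equations set $\iota_{ij}=1\{i=1\}$. They also set $\pi^+_{ij}$ and $\pi^-_{ij}$ to indicate whether variable $i$ or its negation occurs in clause $j$. Then $\xi_{ij}$ is a copy of variable $i$, and $o_{ij}$ records whether one of the first $i$ variables satisfies clause $j$. The implication at $i=1$ requires $o_{Nj}=1$. The system therefore has exactly one solution, which contains the satisfying assignment.

Write the displayed rules as a fixed list of clauses. Turn each clause into an equation as in \eqref{eq:clause}, with as many new binary digits as its length requires. These digits are determined by the other unknowns, so the solution remains unique. In terms of signs we obtain $A\omega=a_0$, where only $a_0$ depends on the clauses of the formula. Every pixel has the same unknowns and the same rows of $A$, and each row involves only its own pixel and adjacent ones. In particular $h$ is an absolute constant.

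Apply \eqref{eq:model} with $\delta=\sigma_u^2/40$, placing each covariate at the pixel of its unknown or equation. Then $\Sigma_w=(1+\sigma_u^2/2)I+\rho G$ has the stated form. Since $K\le p$ and $n\ge p^2$, Lemma \ref{lem:embed} shows that $P_\omega\in\mathcal P$ for large images. Try each value of $\sum_i\omega_i$, simulate the data and run the estimator. For the correct value it returns $s$ with probability at least $1/2$, and $s$ determines $\omega$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lwe}}

In this proof constants may depend on $\sigma_u$, $f$ and $Q$. Let $\vartheta=\Sigma_xb$. If $b_i$ is the nonzero coefficient of pair $i$, then $\vartheta_{i,\omega_i}=b_i\psi_{i\omega_i}$ and $\vartheta_{i,3-\omega_i}=b_i\chi_i$. Define the candidate coefficients
\[
b_{ij}=\vartheta_{i,3-j}/\chi_i,\qquad j=1,2.
\]
They lie in $(0,12]$, and $b_{i\omega_i}=b_i$. Within a module, for $\omega'\in\{1,2\}^K$, let $b(\omega')$ have entry $b_{i\omega_i'}$ at $(i,\omega_i')$ and zeros elsewhere. The entries of $\vartheta$ at the links are $\nu Ab(\omega)$. We also have
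\begin{equation}
b^T\Sigma_xb=\sum_i\vartheta_{i1}\vartheta_{i2}/\chi_i,
\label{eq:variance}
\end{equation}
where the sum runs over all pairs.

\medskip
\noindent{\it Proof of (a).} Let $\zeta=4^{-K/d}$, which is at least $K^{-2/\gamma}$ for large $K$. Fix a module and $\omega'\ne\omega$, and condition on all parameters except $A$. The vector $b(\omega')-b(\omega)$ has an entry of absolute value at least one. So the $d$ coordinates of $A\{b(\omega')-b(\omega)\}$ are independent and have densities at most $1/2$. They all lie in $[-\zeta,\zeta]$ with probability at most $\zeta^d=4^{-K}$. With probability at least $1-K^r2^{-K}$, therefore,
\[
\|A\{b(\omega')-b(\omega)\}\|_\infty>\zeta\qquad\text{for all modules and all }\omega'\ne\omega.
\]

As in Lemma \ref{lem:moment}, $\theta=a\vartheta$ with $a=-E\{t\,\partial f(0;y)\}/(b^T\Sigma_xb)^{1/2}$. The numerator is a positive constant, so $a\asymp k^{-1/2}$. Let $\hat\alpha(\omega')$ have entry $\hat\theta_{i,3-\omega_i'}/\hat\chi_i$ at $(i,\omega_i')$, where $\hat\chi_i$ is the entry of $\hat\Sigma$ for pair $i$. In each module, choose $\omega'$ to minimize the largest absolute entry of $\hat\Sigma\hat\alpha(\omega')-\hat\theta$ over the links. On $\mathcal E$, whose probability tends to one, this criterion is within $CK\lambda$ of $a\nu\|A\{b(\omega')-b(\omega)\}\|_\infty$ for every $\omega'$. If $n\ge kK^{5+4/\gamma}$, then $K\lambda=o(a\nu\zeta)$. The minimizer is then $\omega$ in every module.

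\medskip
\noindent{\it Proof of (b).} We replace $A$ by a computationally indistinguishable matrix under which the links carry little information. This use of lossy matrices comes from \citet{goldwasser2010}; see also \citet{micciancio2013}.

\medskip
\noindent{\it Step 1: many pairs are ambiguous.} Consider one pair, with noise variances $v_1,v_2$, and drop the index $i$.  Put
\[
\phi=(\psi_1+v_1,\ \psi_2+v_2,\ \chi,\ \vartheta_1,\ \vartheta_2,\ v_{3-\omega}).
\]
For each value of the coin, the map from $(\psi_1,\psi_2,\chi,v_1,v_2,b)$ to $\phi$ is one-to-one, since $b=\vartheta_{3-\omega}/\chi$ and $\psi_\omega=\vartheta_\omega/b$. Its Jacobian has absolute value $b\chi$. So $(\omega,\phi)$ has density proportional to $1/(b\chi)$ on its support. For both values of the coin, the point
\[
\phi_0=(1+3\sigma_u^2/4,\ 1+3\sigma_u^2/4,\ 1,\ 3/2,\ 3/2,\ \sigma_u^2/4)
\]
is the image of $\psi_\omega=\chi=1$, $\psi_{3-\omega}=1+\sigma_u^2/2$, $v_\omega=3\sigma_u^2/4$, $v_{3-\omega}=\sigma_u^2/4$ and $b=3/2$. This is an interior point of the parameter set, because the pair covariance has determinant $\sigma_u^2/2$ and trace at most $5/2$. Hence a small cube $\mathcal B$ around $\phi_0$ lies in the support for both coins.

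Mark a pair with probability $b\chi/6$ if $\phi\in\mathcal B$, and leave it unmarked otherwise. A pair is marked with some probability $\pi_0>0$ that depends only on $\sigma_u$. Given that it is marked, $(\omega,\phi)$ is uniform on $\{1,2\}\times\mathcal B$, and both candidate coefficients lie in $[1,2]$. We take $\gamma=\pi_0/100$ and $c=\pi_0/8$.

For a marked pair $i$, let $T_{l,ij}=Kb_{ij}A_{l,ij}$ for each link $l$ of its module and $j=1,2$. Remove the mark if $|T_{l,ij}|\ge\lfloor Kb_{ij}\rfloor$ for any of these $2d$ entries. This has probability at most $2d/K\to0$ and does not involve the coin. The number $k'$ of pairs that remain marked is thus at least $\pi_0k/2$ with probability tending to one. For these pairs, the fractional parts of the $T_{l,ij}$ are uniform on $[0,1)$, independently of one another, of the integer parts and of the other parameters.

\medskip
\noindent{\it Step 2: a distinguisher.} Suppose that a polynomial-time estimator has $|\hat s\triangle s|\le ck$ with probability bounded away from zero along a sequence of $K$. Let $\ell=\lfloor\sqrt K\rfloor$, and pass to a subsequence on which the values of $\ell$ are distinct. Let $q$ be a prime between $nk$ and $2nk$. It is polynomially bounded in $\ell$.

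The distinguisher receives a matrix $\bar A\in\{0,\dots,q-1\}^{d\times2K}$ for each module. It draws a random model and its marks. For each marked pair, it replaces the entries of $A$ by
\[
A'_{l,ij}=\frac{\lfloor T_{l,ij}\rfloor+\bar A_{l,ij}/q}{Kb_{ij}}\in[-1,1].
\]
It then draws $n$ observations from the modified model, runs the estimator, and accepts if $|\hat s\triangle s|\le ck$. All of this takes polynomial time.

Suppose first that the matrices $\bar A$ are uniform. By Step 1 we may couple them with $A$ so that $\bar A_{l,ij}/q$ is the fractional part of $T_{l,ij}$, rounded down to a multiple of $1/q$. Then $|A'_{l,ij}-A_{l,ij}|\le1/(Kq)$. The law of $u$ is unchanged, and by \eqref{eq:variance} so is the law of $y$ given $x$. Both versions of $\Sigma_x$ have eigenvalues in $[\sigma_u^2/20,4]$. The Kullback--Leibler divergence between the two samples is therefore at most $Cn\|\Sigma_x'-\Sigma_x\|_F^2\le Cnk/q^2\to0$. So the acceptance probability stays bounded away from zero.

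\medskip
\noindent{\it Step 3: lossy inputs.} Now let $\bar A=UV+E\bmod q$ in each module. Here $U\in\mathbb Z_q^{d\times\ell}$ and $V\in\mathbb Z_q^{\ell\times2K}$ are uniform, and $E$ has independent rounded $N(0,\ell^2)$ entries. By LWE, applied to the polynomially many rows one at a time, these inputs are indistinguishable from uniform ones. With probability tending to one, all entries of all the matrices $E$ are at most $K$ in absolute value and $k'\ge\pi_0k/2$. We work on this event.

Condition on the marks, on all the matrices $A,U,V,E$, on the vectors $\phi$ of the marked pairs, and on all parameters of the other covariates. The $k'$ marked coins remain independent and fair. They do not affect $\Sigma_w$, the entries of $\vartheta$ at the pairs, or the variance \eqref{eq:variance}. Since $(w,\langle x,b\rangle)$ is Gaussian, they affect the law of the data only through the vectors $A'b(\omega)$. Equivalently, they do so only through the vectors $Y\in\mathbb Z^d$, one for each module, defined by
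\[
Y_l=\sum_{i\text{ marked}}\big(q\lfloor T_{l,i\omega_i}\rfloor+\bar A_{l,i\omega_i}\big).
\]
The residue of $Y$ modulo $q$ is determined by a sum of columns of $V$, which has at most $q^\ell$ values, and a sum of columns of $E$, which lies in $[-K^2,K^2]^d$. The quotient $\lfloor Y/q\rfloor$ lies in $[-2K^2,2K^2]^d$. The number of possible values of all the vectors $Y$ together is therefore at most
\[
\big\{q^\ell(4K^2+1)^{2d}\big\}^{K^r}=\exp\{(4\gamma+o(1))k\}.
\]

We may represent $\hat s$ as a function of these vectors and of a random seed independent of the coins. Read from $\hat s$ the guess that $\omega_i=1$ exactly when $(i,1)\in\hat s$. Acceptance requires at most $ck\le k'/4$ wrong guesses among the marked coins. For any fixed guess, Hoeffding's inequality bounds the probability of this by $e^{-k'/8}\le e^{-\pi_0k/16}$. Fix the seed and take a union bound over the values of the vectors $Y$. The acceptance probability is at most
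\[
\exp\{(4\gamma+o(1))k-\pi_0k/16\}\longrightarrow0,
\]
because $4\gamma=\pi_0/25$. Together with Step 2, this contradicts LWE.\hfill$\square$

\end{document}
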